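\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Sparse Inverse Covariance Matrix Estimation\\ Using a Cube-Root Number of Quadratic Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-regularized Gaussian maximum likelihood estimator of a $p\times p$ precision matrix is often computed by Newton's method, with one Lasso problem solved per iteration. Hsieh, Sustik, Dhillon and Ravikumar proved that their method of this type, QUIC, eventually converges quadratically. Later work reaches the quadratic phase in $\tO(\sqrt p)$ iterations by path following, or in $\tO(\kappa)$ iterations by first-order methods, where $\kappa$ is the condition number of the solution. We give an algorithm that reaches it in $\tO(\min\{(p/\lambda)^{1/3},\sqrt\kappa,\sqrt p\})$ iterations on every standardized input with smallest off-diagonal penalty $\lambda$. An iteration solves at most one Lasso problem of the form used in QUIC. The main ingredient is a first-order method that attains objective error $\epsilon p$ after $\tO(1/(\lambda\epsilon))$ eigendecompositions, whatever the conditioning.
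\end{abstract}

\section{Introduction}

The graph of a Gaussian Markov random field is the nonzero pattern of its inverse covariance matrix. When the number of variables $p$ exceeds the number of samples $n$, this matrix is commonly estimated by adding an $\ell_1$ penalty to the negative log-likelihood. The estimate $X^*$ then solves a log-determinant program with about $p^2/2$ unknowns.

The QUIC algorithm of Hsieh, Sustik, Dhillon and Ravikumar \cite{quic} solves this program through a sequence of $\ell_1$-regularized quadratic models. Their main theorem says that the iterates converge quadratically. That statement is asymptotic, and the cost of a run is governed by the time needed to reach the quadratic phase. When $X^*$ is badly conditioned, the best bound we know on that time is about $\sqrt p$ iterations. It comes from interior point theory, which treats the penalty as an arbitrary convex function. This leaves a question: \emph{does the $\ell_1$ penalty allow the quadratic phase to be reached in fewer than $\sqrt p$ iterations, with no assumption on the conditioning?}

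In this paper we show that it does. For data scaled to unit variance, our algorithm reaches accuracy $\epsilon$ in
\begin{equation}\label{eq:headline}
 O\Big(\min\big\{\|X^*\|_1^{1/3},\ \kappa^{1/2},\ p^{1/2}\big\}\log^3\frac{4p}{\lambda}+\log\log\frac1\epsilon\Big)
\end{equation}
iterations, and $\|X^*\|_1\le 2p/\lambda$ always holds. Here $\lambda$ is the smallest off-diagonal penalty and $\kappa$ is the condition number of $X^*$. The first two terms of the minimum are new. For fixed $\lambda$ the exponent of $p$ drops from $1/2$ to $1/3$. For the usual statistical choice $\lambda\asymp\sqrt{(\log p)/n}$ the bound is $\tO(p^{1/3}n^{1/6})$, which gains a factor $(p/n)^{1/6}$ over $\sqrt p$, up to logarithms.

The cube root comes from a warm start. Using $\tO(k)$ eigendecompositions, we find a matrix with objective error $\tO(\|X^*\|_1/k)$. Newton steps along a path finish from there in about the square root of that error, and the two costs balance at $k=\|X^*\|_1^{1/3}$. The bound $\sqrt\kappa$ comes from quadratic models whose Hessian is a multiple of $X^{-1/2}\otimes X^{-1/2}$.

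The bound \eqref{eq:headline} concerns a new algorithm, and we do not claim it for QUIC with its Armijo rule and free sets. As in the analysis of \cite{quic}, arithmetic and subproblem solutions are exact. We have not optimized constants, and we report no experiments.

Section~\ref{sec:background} fixes the problem and reviews earlier bounds. Section~\ref{sec:method} describes the parts of the algorithm and proves their basic properties. Section~\ref{sec:analysis} derives the rate of the warm start and then the main theorem.

{\sc Notation.} Uppercase matrices are real, symmetric and $p\times p$, with $p\ge2$ and $\ip XY=\tr(XY)$. We write $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $\|X\|_{1,\Lambda}=\sum_{i,j}\lambda_{ij}|X_{ij}|$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and $|u|$ is the Euclidean norm of a vector. For $P\succ0$ we set $\|\Delta\|_P=\|P^{-1/2}\Delta P^{-1/2}\|_F$. Also $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants, and $\tO$ hides logarithmic factors.

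\section{Background and Related work}\label{sec:background}

Let $S\succeq0$ be a sample covariance matrix with positive diagonal, and let $\Lambda=[\lambda_{ij}]$ be a nonnegative weight matrix with $\lambda_{ij}>0$ for $i\ne j$. The problem is
\begin{equation}\label{eq:problem}
 \min_{X\succ0}\ f(X)=-\log\det X+h(X),\qquad h(X)=\ip SX+\|X\|_{1,\Lambda}.
\end{equation}
The level sets of $f$ are compact subsets of the positive definite cone, and the minimizer $X^*$ is unique \cite[Lemma 3 and Theorem 1]{quic}. It is characterized by $W^*:=(X^*)^{-1}\in\partial h(X^*)$. Throughout we assume the normalization
\begin{equation}\label{eq:normal}
 S_{ii}=1,\qquad \lambda_{ii}=0,\qquad 0<\lambda\le\lambda_{ij}\le2\quad(i\ne j).
\end{equation}
Every instance reduces to this form. Since $X_{ii}>0$, we can move $\lambda_{ii}$ into $S_{ii}$, and a diagonal change of variables then makes $S_{ii}=1$. Now $W^*_{ii}=1$, so $|W^*_{ij}-S_{ij}|<2$. Hence weights above $2$ can be lowered to $2$ without changing $X^*$. For the normalized problem we put
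\[
 B=\|X^*\|_1,\qquad \kappa=\|X^*\|_2\|W^*\|_2,\qquad \ell=\log(4p/\lambda),
\]
and we write $f^*=f(X^*)$ and $\gap(X)=f(X)-f^*$.

\begin{lemma}\label{lem:apriori}
We have $p\le B\le2p/\lambda$ and $p-f^*\le p\log(B/p)\le B-p$. Every $X\succ0$ satisfies $h(X)\le2\gap(X)+2p$.
\end{lemma}
\begin{proof}
Since $W^*_{ii}=1$, we have $X^*_{ii}\ge1$ and so $B\ge p$. Since $h$ is sublinear, $h(X^*)=\ip{W^*}{X^*}=p$. Put $a=\ip S{X^*}\ge0$ and $b=\sum_{i\ne j}|X^*_{ij}|$. Then $\lambda b\le p-a$, and $\tr X^*\le a+b$ because $|S_{ij}|\le1$. Thus $B\le a+2(p-a)/\lambda\le2p/\lambda$. Next, $p-f^*=\log\det X^*\le p\log(B/p)$ by the arithmetic-geometric mean inequality. The last claim follows from $f^*\le f(X/2)=f(X)+p\log2-h(X)/2$.
\end{proof}

We count two kinds of iteration. A \emph{spectral step} consists of $O(1)$ eigendecompositions and matrix products, $O(p^2)$ scalar operations, and the solution of $p$ monotone scalar equations. A \emph{Lasso step} consists of a spectral step and the solution of one problem
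\begin{equation}\label{eq:lasso}
 \min_\Delta\ \ip G\Delta+\tfrac12\|\Delta\|_P^2+\|X+\Delta\|_{1,\Lambda},\qquad P\succ0 .
\end{equation}
With $P=X$ and $G=S-X^{-1}$, this is the subproblem of QUIC taken over all entries. Its Hessian is $P^{-1}\otimes P^{-1}$, so the $O(p)$ coordinate update of \cite{quic} applies for every $P$ and $G$.

Lee, Sun and Saunders \cite{lss} developed the local theory of general proximal Newton methods. Tran-Dinh, Kyrillidis and Cevher \cite{tkc15} used self-concordance to obtain the global bound $O(\gap(X_0)+\log\log(1/\epsilon))$, and Li, Andersen and Vandenberghe \cite{lav} allowed inexact steps. The initial gap can be of order $p$. Path following needs $\tO(\sqrt p)$ iterations, in both its classical \cite{nn} and proximal \cite{tkc14} forms; see \cite{tlt} for a related homotopy method. Dvurechensky and Nesterov \cite{dn} proved the bound $\tO(\sqrt{\gap(X_0)})$ for smooth self-concordant functions, and Section~\ref{sec:path} is a composite version of their result. The barrier of Song and Zhang \cite{sz} has parameter nearly linear in the number of unknowns, which here exceeds $p$. Vladu \cite{vladu} obtained a cube-root iteration count for problems defined by $M$-matrices, by a different argument.

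The guarantees for first-order methods involve spectral bounds on $X^*$. This is true of the sublinear rates in \cite{abg,lu} and of the linear rate of G-ISTA \cite{gista}. Given tight spectral bounds, the smooth part of $f$ has condition number $\kappa^2$, so accelerated gradient methods and Douglas--Rachford splitting \cite{gb} need $\tO(\kappa)$ iterations. A fixed penalty does not keep $\kappa$ small. If $S=\mathbf 1\mathbf 1^T$ and $\lambda_{ij}=1/2$ for $i\neq j$, then $W^*=(I+\mathbf 1\mathbf 1^T)/2$, so $\kappa=p+1$ and $\gap(I)$ is of order $p$.

Our warm start draws on several existing ideas. Weighting one player's regularizer by the other player's multipliers is Sherman's area convexity \cite{sherman}. Jambulapati and Tian \cite{jt} extended it to games between a box and the matrices of unit trace; in our problem the matrix player has unit \emph{diagonal} and faces entrywise constraints. Lee and Padmanabhan \cite{lp} rescale a diagonally constrained semidefinite program by the row $\ell_1$ norms of a fixed cost matrix, whereas our scaling is learned during the run. Power regularizers for matrix multiplicative weights appear in \cite{alo}, and the form of ours is borrowed from the sandwiched R\'enyi divergence \cite{fl}. Approximating an implicit step by fixed-point iteration is due to Nemirovski \cite{nemirovski}.

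\section{Quadratic Approximation with a Warm Start}\label{sec:method}

We measure progress by a residual, which we define for the tilted objectives $f_U(X)=f(X)-\ip UX$:
\[
 \delta_U(X)=\min_{Z\in\partial h(X)}\|X^{1/2}(Z-U)X^{1/2}-I\|_F .
\]
The \emph{Newton direction} for $f_U$ at $X$ is the solution $\Delta$ of \eqref{eq:lasso} with $P=X$ and $G=S-U-X^{-1}$. We \emph{accept} the step from $X$ to $X+\Delta$ if $\|\Delta\|_X\le1/10$. Lemma~\ref{lem:newton} will show that one accepted step for $f$ itself starts the quadratic phase. Algorithm~\ref{alg:main} seeks such a step by three routes, whose parts are described in the next three subsections.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Overview\label{alg:main}}
\KwIn{$S$ and $\Lambda$ satisfying \eqref{eq:normal}.}
Interleave routes A, B and C, one iteration at a time, until one of them accepts a Newton step for $f$.\;
\quad A: for $k=1,2,4,\dots$, run Algorithm~\ref{alg:warm} with horizon $k$, then follow the path of Section~\ref{sec:path} from its output for at most $k$ Lasso steps.\;
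\quad B: run the restarted splitting method of Section~\ref{sec:metric}.\;
\quad C: follow the path of Section~\ref{sec:path} from $I$.\;
From the accepted point, take full Newton steps for $f$.\;
\end{algorithm}

\subsection{Computing the Warm Start}\label{sec:warm}

The dual of \eqref{eq:problem} maximizes $\log\det W$ subject to $|W_{ij}-S_{ij}|\le\lambda_{ij}$. We keep a multiplicative weight for each side of each constraint, and we regularize $W$ more strongly in the rows that carry more weight. Fix an integer horizon $k\ge1$ and put
\[
 q=\lceil4\log_2(20pk/\lambda)\rceil,\qquad r=\frac1q,\qquad s=\frac1{1+r},\qquad \eta=\frac cq .
\]
Here $c\le10^{-3}$ is an absolute constant fixed after Lemma~\ref{lem:stable}. The constants $C$ do not depend on it. Let $\Theta=2B(24+\log B)$, which is used only in the analysis. By Lemma~\ref{lem:apriori}, $2^{q/2}\ge100B^2k^2\ge2\Theta$. Also $q\ge18$, so $2^{q/2}\ge q$. Therefore
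\begin{equation}\label{eq:q}
 2q\Theta\le2^q,\qquad k+1\le2^q .
\end{equation}

For a matrix $A$, a positive vector $d$ with $D=\diag(d)$, and $\tau>0$, define
\begin{equation}\label{eq:omega}
 \Omega(A,d,\tau)=\max_{W\succ0}\Big\{\tau(p+\log\det W)-\ip AW-s\tr\big[(D^{s/2}WD^{s/2})^{1+r}\big]\Big\}.
\end{equation}
We need two facts from matrix analysis. Epstein's theorem \cite{epstein}, in the form of \cite[Theorem 1.1]{cl}, says that $D\mapsto\tr[(M^TD^sM)^{1/s}]$ is concave on positive definite matrices, for every square $M$ and $0<s\le1$. The Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia97} concerns a $C^1$ function $\chi$ and a differentiable curve $N$ of symmetric matrices. In an orthonormal eigenbasis of $N$, with eigenvalues $n_a$, the derivative of $\chi(N)$ has entries $\frac{\chi(n_a)-\chi(n_b)}{n_a-n_b}\dot N_{ab}$. The quotient means $\chi'(n_a)$ when $n_a=n_b$.

\begin{lemma}\label{lem:omega}
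The maximizer in \eqref{eq:omega} is $W=D^{-s/2}ND^{-s/2}$, where $N\succ0$ solves
\begin{equation}\label{eq:N}
 \tau N^{-1}-N^r=K:=D^{-s/2}AD^{-s/2}.
\end{equation}
The function $\Omega$ is smooth and jointly convex, and
\[
 \nabla\Omega=(-W,\,-g,\,p+\log\det W),\qquad g_i=s\,(N^{1+r})_{ii}/d_i .
\]
\end{lemma}
\begin{proof}
The maximand is strictly concave in $W$, and \eqref{eq:N} is its stationarity condition. The map $n\mapsto\tau/n-n^r$ is a bijection from $(0,\infty)$ to $\mathbb R$ with negative derivative. So $N$ exists, is found in one spectral step, and depends smoothly on $(A,d,\tau)$. Differentiating the maximand at fixed $W$ gives the gradient. The trace in \eqref{eq:omega} equals $\tr[(W^{1/2}D^sW^{1/2})^{1/s}]$, so by Epstein's theorem $\Omega$ is a maximum of convex functions.
\end{proof}

A \emph{state} consists of two matrices $E^+,E^-$ with positive entries, a matrix $A$ and a time $\tau$. It determines
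\[
 d_i=1+\sum_j(E^+_{ij}+E^-_{ij}),
\]
and hence the point $(A,d,\tau)$ and its matrices $N$ and $W$. A \emph{signal} is a pair $\phi=(V,\beta)$, where $|V_{ij}|\le4$ and $\beta\in[0,16]^p$. From a given state, a signal produces the \emph{trial state}
\begin{equation}\label{eq:trial}
 \tilde E^\pm_{ij}=\frac{E^\pm_{ij}}{1-\eta G^\pm_{ij}},\qquad \tilde A=A+\eta\,(Y+\diag(y)),\qquad\tilde\tau=\tau+\eta,
\end{equation}
where
\[
 G^\pm=\pm(V-S)-\Lambda,\qquad Y_{ij}=\frac{\beta_i+\beta_j}2(\tilde E^+_{ij}-\tilde E^-_{ij}),\qquad y_i=40d_i(V_{ii}-1).
\]
We call $z(\phi)=(\tilde A,\tilde d,\tilde\tau)$ the \emph{trial point}. Since $|G^\pm_{ij}|\le7$, the ratios $\tilde E^\pm_{ij}/E^\pm_{ij}$ and $\tilde d_i/d_i$ lie in $[0.9,1.1]$. It follows that
\begin{equation}\label{eq:rows}
 \sum_j|Y_{ij}|\le18d_i,\qquad |y_i|\le200d_i .
\end{equation}

We would like a signal with $V=W$ and $\beta_i=16-g_i$ at its own trial point. We have no useful bound on the individual entries $W_{ii}$, so we clip the large rows and record their total size.

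\begin{definition}
Let $W$ and $g$ be evaluated at $z(\phi)$, and let $\rho_i=\max\{1,\sqrt{W_{ii}}/2\}$. The \emph{response} $\mathcal R(\phi)$ is the signal with entries $W_{ij}/(\rho_i\rho_j)$ and $(16-g_i)_+$. The \emph{overflow} is
\[
 H(\phi)=\sum_{i:\,W_{ii}>4}d_iW_{ii}.
\]
The \emph{discrepancy} of $\phi=(V,\beta)$ and $\phi'=(V',\beta')$ is $Q(\phi,\phi')=\sum_{i,j}\mu_{ij}\xi_{ij}^2$, where
\[
 \mu_{ij}=E^+_{ij}+E^-_{ij}+d_i\mathbf 1_{i=j},\qquad
 \xi_{ij}=|V_{ij}-V'_{ij}|+|\beta_i-\beta'_i|+|\beta_j-\beta'_j| .
\]
In these formulas $E^\pm$ and $d$ belong to the current state.
\end{definition}

Note that $\sum_j\mu_{ij}\le2d_i$ and $\xi_{ij}\le40$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Warm start with horizon $k$\label{alg:warm}}
Set $E^\pm_{ij}=1/p$ for all $i,j$, and set $A=I$, $\tau=1$.\;
\While{$\tau<k$}{
 Set $\phi=(0,0)$.\;
 \lWhile{$Q(\phi,\mathcal R(\phi))>H(\phi)+1/k$}{replace $\phi$ by $\mathcal R(\phi)$}
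 Replace the state by the trial state of $\mathcal R(\phi)$.\;
}
\Return $X=(A+4D)/\tau$.\;
\end{algorithm}

We analyze Algorithm~\ref{alg:warm} through the potential
\[
 \Psi=\Omega(A,d,\tau)+h(A)+16\tr D .
\]
Call a state \emph{regular} if $\tr D\le2^q$ and $\|N\|_2\le2^q$. We establish three properties of a step from a regular state.
\begin{enumerate}
\item[P1.] The inner loop ends after $O(q)$ rounds.
\item[P2.] The potential grows by little more than $\eta$ times the dual objective of the chosen signal. The diagonal term $y$ pays for all errors caused by clipping.
\item[P3.] The potential controls both the primal objective and the size of the new state.
\end{enumerate}
Section~\ref{sec:guarantee} combines them and shows that every state is regular. Until the end of Proposition~\ref{prop:P2}, the current state is regular and has $\tau<k$. Two lemmas come first.

\begin{lemma}\label{lem:range}
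At every convex combination $(\bar A,\bar d,\tilde\tau)$ of trial points,
\[
 N^r\preceq4I,\qquad g_i\le4W_{ii},\qquad \bar d_i/3\le\bar d_i^{\,s}\le\bar d_i .
\]
\end{lemma}
\begin{proof}
We have $1-s\le r$ and $1\le d_i\le2^q$, so $D\preceq2D^s$. The last claim follows in the same way from $1\le\bar d_i\le1.1\cdot2^q$. At the current state $N^r\preceq2I$, so \eqref{eq:N} gives $-A\preceq2D^s$. By \eqref{eq:rows} and diagonal dominance, $-(Y+\diag(y))\preceq220D$ for every signal. Hence
\[
 -\bar A\preceq(2+440\eta)D^s\preceq2.7D^s\preceq3\bar D^s .
\]
By \eqref{eq:N}, each eigenvalue $n$ of $N$ at $(\bar A,\bar d,\tilde\tau)$ satisfies $n^r\le3+\tilde\tau/n$. If $n\ge\tilde\tau$, this gives $n^r\le4$. Otherwise $n^r\le\tilde\tau^r\le2$ by \eqref{eq:q}. Finally, $g_i\le4N_{ii}/\bar d_i=4\bar d_i^{\,s-1}W_{ii}\le4W_{ii}$.
\end{proof}

The next lemma is the central estimate. It says that the response is a contraction up to the overflow.

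\begin{lemma}\label{lem:stable}
There is an absolute constant $C_1\ge1$ with the following property. Let $\phi,\phi'$ be signals with trial points $z,z'$, and let $Q=Q(\phi,\phi')$ and $H=H(\phi)$. Then
\begin{align}
 Q(\mathcal R(\phi),\mathcal R(\phi'))&\le C_1q^2\eta^2\,(Q+H),\label{eq:contract}\\
 \ip{\nabla\Omega(z')-\nabla\Omega(z)}{z'-z}&\le C_1q\eta^2\,(Q+H).\label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
Move along $(\bar A,\bar d,\tilde\tau)=z+\theta(z'-z)$ for $0\le\theta\le1$. Dots denote derivatives in $\theta$, and we write $z'-z=(\dot A,\dot d,0)$. The quantities $N,K,W,g$ are evaluated along this segment. By Lemma~\ref{lem:range}, the numbers $d_i$, $\bar d_i$ and $\bar d_i^{\,s}$ agree up to absolute factors. With $\mathbf e_i$ the coordinate vectors, define
\[
 u_i=\bar d_i^{\,-s/2}N^{1/2}\mathbf e_i,\qquad v_i=\bar d_i^{\,-1/2}N^{(1+r)/2}\mathbf e_i .
\]
Then $W_{ij}=u_i^Tu_j$, $g_i=s|v_i|^2$ and $|v_i|\le2|u_i|$. Put
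\[
 w_i=\sum_j\mu_{ij}\xi_{ij}^2\le3200d_i,\qquad \sigma(\theta)^2=\sum_iw_i(1+|u_i|^2).
\]
Since $\sum_iw_i=Q$, separating the rows with $W_{ii}>4$ gives $\sigma(0)^2\le5Q+3200H$.

\emph{Step 1: the speed of $(\bar A,\bar d)$.} From \eqref{eq:trial},
\[
 |\dot A_{ij}|\le C\eta\,\mu_{ij}\xi_{ij},\qquad |\dot d_i|\le C\eta\sum_j\mu_{ij}\xi_{ij}.
\]
The Cauchy--Schwarz inequality and $\sum_j\mu_{ij}\le2d_i$ give
\[
 \Big|\sum_j\dot A_{ij}u_j\Big|^2\le C\eta^2d_i\sum_j\mu_{ij}\xi_{ij}^2|u_j|^2,\qquad \dot d_i^2\le C\eta^2d_iw_i .
\]
Also $\sum_j\dot A_{ij}^2\le C\eta^2d_iw_i$. We sum over $i$ and use the symmetry of $\mu$ and $\xi$:
\begin{equation}\label{eq:input}
 \sum_i\frac1{d_i}\Big(\sum_j\dot A_{ij}^2+\Big|\sum_j\dot A_{ij}u_j\Big|^2+\dot d_i^2|u_i|^2\Big)\le C\eta^2\sigma^2 .
\end{equation}

\emph{Step 2: the speed of $N$.} Let $F=\bar D^{-s/2}\dot A\bar D^{-s/2}$ and $\Gamma=\diag(\dot d_i/\bar d_i)$, so that
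\[
 \dot K=F-\tfrac s2(\Gamma K+K\Gamma).
\]
Pass to an eigenbasis of $N$, in which $K$ is diagonal. Fix indices $a,b$ and let $n=\max\{n_a,n_b\}$. The Daleckii--Krein formula applied to \eqref{eq:N} gives $\dot K_{ab}=-L\dot N_{ab}$, where
\[
 L=\frac{\tilde\tau}{n_an_b}+\frac{n_a^r-n_b^r}{n_a-n_b}\ \ge\ \frac{\tilde\tau}{n_an_b}+rn^{r-1}.
\]
Moreover $|K_{aa}+K_{bb}|\le2n\tilde\tau/(n_an_b)+2n^r\le2qnL$. Hence
\[
 |\dot N_{ab}|\le qn^{1-r}|F_{ab}|+qn|\Gamma_{ab}| .
\]
Let $\alpha\in\{1/2,(1+r)/2\}$. The divided difference of $x^\alpha$ at $n_a,n_b$ lies between $0$ and $n^{\alpha-1}$, and $n^{\alpha-1}\le2n^{-1/2}$ by Lemma~\ref{lem:range}. Using $n^{1-2r}\le1+n_a+n_b$ and $n\le n_a+n_b$, we obtain
\begin{equation}\label{eq:speedN}
 \Big\|\frac{d}{d\theta}N^\alpha\Big\|_F^2\le Cq^2\big(\tr F^2+\tr(FNF)+\tr(N\Gamma^2)\big).
\end{equation}
In the original coordinates the three traces equal
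\[
 \sum_{i,j}\frac{\dot A_{ij}^2}{\bar d_i^{\,s}\bar d_j^{\,s}},\qquad
 \sum_i\bar d_i^{\,-s}\Big|\sum_j\dot A_{ij}u_j\Big|^2,\qquad
 \sum_i\bar d_i^{\,s-2}\dot d_i^2|u_i|^2 .
\]
Since $\bar d_j\ge1$, \eqref{eq:input} bounds the right side of \eqref{eq:speedN} by $Cq^2\eta^2\sigma^2$. Differentiating the scalar factors in $u_i$ and $v_i$ adds vectors of length at most $C|\dot d_i||u_i|/d_i$, which \eqref{eq:input} also controls. Therefore
\begin{equation}\label{eq:speedu}
 \sum_id_i(|\dot u_i|^2+|\dot v_i|^2)\le Cq^2\eta^2\sigma^2 .
\end{equation}

\emph{Step 3: integration.} By \eqref{eq:speedu} and $w_i\le3200d_i$,
\[
 \Big|\frac{d}{d\theta}\sigma^2\Big|\le2\sigma\Big(\sum_iw_i|\dot u_i|^2\Big)^{1/2}\le Cq\eta\,\sigma^2 .
\]
As $q\eta\le1$, Gr\"onwall's inequality gives $\sigma(\theta)^2\le C(Q+H)$ on $[0,1]$.

Let $\Pi$ be the projection onto the ball of radius $2$. The response has entries $(\Pi u_i)^T(\Pi u_j)$ and $(16-s|v_i|^2)_+$. The first is $2$-Lipschitz in each of its two arguments, and the second is $8$-Lipschitz in $v_i$. With $\sum_j\mu_{ij}\le2d_i$ this yields
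\[
 Q(\mathcal R(\phi),\mathcal R(\phi'))\le C\sum_id_i\int_0^1(|\dot u_i|^2+|\dot v_i|^2)\,d\theta ,
\]
and \eqref{eq:contract} follows from \eqref{eq:speedu}. The left side of \eqref{eq:smooth} equals
\[
 -2\int_0^1\sum_i\Big(\dot u_i^T\sum_j\dot A_{ij}u_j+s\,\dot d_i\,\dot v_i^Tv_i\Big)\,d\theta .
\]
By Cauchy--Schwarz, \eqref{eq:input} and \eqref{eq:speedu}, the integrand is at most $C(q\eta\sigma)(\eta\sigma)$ in absolute value. This proves \eqref{eq:smooth}.
\end{proof}

We now fix $c=\min\{10^{-3},1/(2C_1)\}$.

\begin{proposition}[Property P1]\label{prop:P1}
The inner loop of Algorithm~\ref{alg:warm} ends after $O(q)$ spectral steps.
\end{proposition}
\begin{proof}
Let $\phi_0,\phi_1,\dots$ be the successive signals and $Q_j=Q(\phi_j,\phi_{j+1})$. If the loop continues at $\phi_j$, then $H(\phi_j)<Q_j$, and \eqref{eq:contract} gives $Q_{j+1}\le2C_1c^2Q_j\le Q_j/2$. Initially $Q_0\le3200\cdot2^q$. The loop cannot continue once $Q_j\le2^{-q}\le1/k$.
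\end{proof}

\begin{proposition}[Property P2]\label{prop:P2}
Let the inner loop end at $\phi$, and let $\mathcal R(\phi)=(V,\beta)$. Then $V\succ0$, and the potential $\tilde\Psi$ of the new state satisfies
\[
 \tilde\Psi-\Psi\le\eta\,(p+\log\det V+1/k).
\]
\end{proposition}
\begin{proof}
Let $z_0$ be the current point, $z=z(\phi)$ and $z'=z(\mathcal R(\phi))$. In this proof $W$, $g$ and $H$ belong to $z$, while $Y$, $y$, $G^\pm$, $\tilde E^\pm$ and $\tilde d$ belong to the signal $(V,\beta)$. The matrix $V$ is congruent to $W$, so $V\succ0$.

Applying convexity twice gives
\[
 \Omega(z')-\Omega(z_0)\le\ip{\nabla\Omega(z')}{z'-z}+\ip{\nabla\Omega(z)}{z-z_0}
 =\ip{\nabla\Omega(z)}{z'-z_0}+\mathcal E,
\]
where $\mathcal E$ is the left side of \eqref{eq:smooth}. By the stopping rule, $\mathcal E\le C_1c\eta(2H+1/k)\le\eta(H+1/k)$. Sublinearity of $h$ and \eqref{eq:normal} give $h(\tilde A)-h(A)\le\eta(h(Y)+\sum_iy_i)$. Hence
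\begin{equation}\label{eq:step}
\begin{split}
 \tilde\Psi-\Psi\le{}&\eta\Big(p+\log\det W+h(Y)-\ip YW-\sum_iy_i(W_{ii}-1)+H+\frac1k\Big)\\
 &+\sum_i(16-g_i)(\tilde d_i-d_i).
\end{split}
\end{equation}
Write $16-g_i=\beta_i-(g_i-16)_+$. Since $\tilde E^\pm_{ij}-E^\pm_{ij}=\eta\tilde E^\pm_{ij}G^\pm_{ij}$, symmetry gives
\[
 \sum_i\beta_i(\tilde d_i-d_i)=\eta\sum_{i,j}\frac{\beta_i+\beta_j}2\big(\tilde E^+_{ij}G^+_{ij}+\tilde E^-_{ij}G^-_{ij}\big)\le\eta\big(\ip YV-h(Y)\big).
\]
The remaining terms are controlled by the rows with $W_{ii}>4$, which we call large.
\begin{itemize}
\item We have $\log\det W-\log\det V=\sum_{i\text{ large}}\log(W_{ii}/4)\le H$.
\item The difference $V_{ij}-W_{ij}$ vanishes unless $i$ or $j$ is large, and its absolute value is at most $\max\{W_{ii},W_{jj}\}$. So \eqref{eq:rows} gives $\ip Y{V-W}\le36H$.
\item By Lemma~\ref{lem:range}, $(g_i-16)_+$ vanishes unless $i$ is large, and it is at most $4W_{ii}$. Also $|\tilde d_i-d_i|\le7.7\eta d_i$. So $\sum_i(g_i-16)_+|\tilde d_i-d_i|\le31\eta H$.
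\item Since $V_{ii}=\min\{W_{ii},4\}$, every term $y_i(W_{ii}-1)$ is nonnegative. For large $i$ it equals $120d_i(W_{ii}-1)\ge90d_iW_{ii}$. So $\sum_iy_i(W_{ii}-1)\ge90H$.
\end{itemize}
After substitution in \eqref{eq:step}, the coefficient of $\eta H$ is $1+1+36+31-90<0$.
\end{proof}

\begin{proposition}[Property P3]\label{prop:P3}
At any state with $N^r\preceq4I$, the matrix $X=(A+4D)/\tau$ satisfies $X\succeq W^{-1}$ and
\[
 \Psi\ge\tau f(X)+12\tr D+\frac1{2q}\tr N^{1+r}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:N}, $\tau W^{-1}=A+D^{s/2}N^rD^{s/2}\preceq A+4D$. Thus $X\succeq W^{-1}$, and
\[
 \tau f(X)\le\tau\log\det W+h(A)+4\tr D .
\]
Pairing the same identity with $W$ gives $\tau p-\ip AW=\tr N^{1+r}$. Therefore $\Omega=\tau\log\det W+(1-s)\tr N^{1+r}$, and $1-s=1/(q+1)\ge1/(2q)$.
\end{proof}

\subsection{Following a Path by Newton Steps}\label{sec:path}

For $X,X'\succ0$ let $R=X^{-1/2}X'X^{-1/2}$, and define
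\[
 \Phi(X,X')=\ip{X-X'}{X'^{-1}-X^{-1}}=\tr(R+R^{-1})-2p,\qquad \dist(X,X')=\|\log R\|_F .
\]
The function $\dist$ is a metric \cite[Chapter 6]{bhatia07}, and $\dist^2\le\Phi$ because $x^2\le2\cosh x-2$. Permenter \cite{permenter} uses the same pair of quantities to analyze an interior point method. The following estimates are of a standard kind (compare \cite{tkc15}), and we prove the versions we need.

\begin{lemma}\label{lem:newton}
Suppose that $f_U$ has a minimizer $X_U$. Let $\Delta$ be the Newton direction for $f_U$ at $X$, and let $\delta=\delta_U(X)$.
\begin{enumerate}
\item[(a)] $\|\Delta\|_X\le\delta$ and $\|\Delta\|_X\le2\sinh(\dist(X,X_U))$.
\item[(b)] If $\|\Delta\|_X<1$, then $X+\Delta\succ0$ and $\delta_U(X+\Delta)\le\|\Delta\|_X^2$.
\item[(c)] If $\delta\le1/100$, then $\|X-X_U\|_X$ and $\dist(X,X_U)$ are at most $2\delta$, and $f_U(X)-f_U(X_U)\le2\delta^2$.
\end{enumerate}
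\end{lemma}
\begin{proof}
Put $\hat\Delta=X^{-1/2}\Delta X^{-1/2}$ and $R=X^{-1/2}X_UX^{-1/2}$. Let $Z\in\partial h(X)$ attain $\delta$. The optimality conditions are
\[
 Z':=U+X^{-1}-X^{-1}\Delta X^{-1}\in\partial h(X+\Delta),\qquad U+X_U^{-1}\in\partial h(X_U).
\]

(a) Monotonicity of $\partial h$ gives $\ip\Delta{Z'-Z}\ge0$, so $\|\Delta\|_X^2\le\delta\|\Delta\|_X$. It also gives $\ip{I+\hat\Delta-R}{I-\hat\Delta-R^{-1}}\ge0$, that is,
\[
 \|\hat\Delta\|_F^2+\Phi(X,X_U)\le\ip{\hat\Delta}{R-R^{-1}} .
\]
Thus $\|\hat\Delta\|_F\le\|R-R^{-1}\|_F\le2\sinh\|\log R\|_F$, since $\sinh(x)/x$ increases for $x>0$.

(b) We have $I+\hat\Delta\succ0$. The product $(X+\Delta)(Z'-U)$ is similar to $I-\hat\Delta^2$. Hence $\delta_U(X+\Delta)\le\|\hat\Delta^2\|_F\le\|\hat\Delta\|_F^2$.

(c) Let $t=\|R-I\|_F=\|X-X_U\|_X$. The eigenvalues of $R$ are at most $1+t$. Together with monotonicity, this gives
\[
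 \frac{t^2}{1+t}\le\Phi(X,X_U)\le\ip{Z-U-X^{-1}}{X-X_U}\le\delta t .
\]
So $t\le\delta/(1-\delta)$ and $\dist(X,X_U)\le t/(1-t)\le2\delta$. By convexity, the inner product above also bounds $f_U(X)-f_U(X_U)$.
\end{proof}

Given $X_0\succ0$, choose $Z_0\in\partial h(X_0)$ and put $U=Z_0-X_0^{-1}$. Then $\delta_U(X_0)=0$, so $X_0$ minimizes $f_U$. As in \cite{dn}, we follow the minimizers of $f_{tU}$ from $t=1$ to $t=0$. We choose the steps by bisection. To \emph{advance from $t$ to $t'$}, compute the Newton direction for $f_{t'U}$ at the current matrix, and take the step if it is accepted. Otherwise discard it, advance from $t$ to $(t+t')/2$, and then advance from $(t+t')/2$ to $t'$.

\begin{proposition}\label{prop:path}
Let $J=\lceil\log_2(1600\,[2\gap(X_0)+(\|X_0^{-1}\|_2+4)B])\rceil$. Advancing from $1$ to $0$ takes $O(J+\sqrt{J\gap(X_0)})$ Lasso steps and ends with an accepted Newton step for $f$.
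\end{proposition}
\begin{proof}
For $0\le t<1$, the function $f_{tU}=(1-t)f+tf_U$ has compact level sets, because $f_U$ is bounded below. Let $X(t)$ be its minimizer, let $X(1)=X_0$, and put $\psi(t)=\ip U{X(t)}$. For $t'<t$, monotonicity of $\partial h$ and optimality of $X(t')$ give, respectively,
\begin{align}
 \Phi(X(t),X(t'))&\le(t-t')(\psi(t)-\psi(t')),\label{eq:path1}\\
 t'(\psi(t)-\psi(t'))&\le f(X(t))-f(X(t')).\label{eq:path2}
\end{align}
In particular $\psi$ is nondecreasing. The entries of $Z_0$ are at most $3$ in absolute value, so Lemma~\ref{lem:apriori} yields
\[
 \psi(1)-\psi(0)=h(X_0)-p-\ip{Z_0}{X^*}+\ip{X_0^{-1}}{X^*}\le2^J/1600 .
\]

Call a dyadic interval $[t',t]$ \emph{heavy} if the right side of \eqref{eq:path1} exceeds $1/1600$. By Lemma~\ref{lem:newton}(b), whenever we advance from $t$ the current matrix $X$ has $\delta_{tU}(X)\le1/100$. If $[t',t]$ is not heavy, then Lemma~\ref{lem:newton}(c) and \eqref{eq:path1} give $\dist(X,X(t'))\le1/50+1/40$. The step is then accepted, by Lemma~\ref{lem:newton}(a) and $2\sinh(0.045)<1/10$. So the number of Lasso steps is at most one plus twice the number of heavy intervals.

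No subinterval of $[0,2^{-J}]$ is heavy. Hence at most $J$ heavy intervals contain $0$, and each of the others lies in a block $[2^{-j},2^{1-j}]$ with $1\le j\le J$. Put
\[
 a_j=1600\cdot2^{-j}\big(\psi(2^{1-j})-\psi(2^{-j})\big).
\]
Block $j$ contains at most $\min\{2^l,2^{-l}a_j\}$ heavy intervals of length $2^{-j-l}$. Summing over $l\ge0$ gives at most $4\sqrt{a_j}$. By \eqref{eq:path2}, $\sum_ja_j\le1600\gap(X_0)$. By Cauchy--Schwarz there are at most $J+160\sqrt{J\gap(X_0)}$ heavy intervals.
\end{proof}

\subsection{Choosing the Metric for a Well-Conditioned $X^*$}\label{sec:metric}

Route B is Peaceman--Rachford splitting \cite{lm}, restarted in a new metric after each epoch. Given $X_0\succ0$ and numbers $0<m\le M$, put
\[
 P=(mM)^{1/4}X_0^{1/2},\qquad \hat X=P^{-1/2}XP^{-1/2},\qquad \zeta(X)=\hat X-\hat X^{-1}.
\]
The map $\zeta$ is a bijection from the positive definite matrices to the symmetric matrices, and one spectral step inverts it. At step $j$, let $\Delta_j$ solve \eqref{eq:lasso} with this $P$, with $X=X_j$ and with $G=S-X_j^{-1}$. Define $X_{j+1}$ by
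\[
 \zeta(X_{j+1})=\zeta(X_j)+2\hat\Delta_j,\qquad \hat\Delta_j=P^{-1/2}\Delta_jP^{-1/2}.
\]
An \emph{epoch} returns the average $\bar X$ of $X_0,\dots,X_{T-1}$, where $T=\lceil2\sqrt{M/m}\rceil$.

\begin{proposition}\label{prop:epoch}
If $mI\preceq X^*\preceq MI$, then $\Phi(\bar X,X^*)\le\frac12\Phi(X_0,X^*)$.
\end{proposition}
\begin{proof}
Write $\Phi_j=\Phi(X_j,X^*)$ and $\zeta_j=\zeta(X_j)-\zeta(X^*)$. Since $X_j^{-1}-P^{-1}\Delta_jP^{-1}\in\partial h(X_j+\Delta_j)$, monotonicity gives
\[
 0\le\ip{\hat X_j+\hat\Delta_j-\hat X^*}{\hat X_j^{-1}-\hat\Delta_j-(\hat X^*)^{-1}}
 =-\Phi_j-\ip{\hat\Delta_j}{\zeta_j}-\|\hat\Delta_j\|_F^2 .
\]
Hence $\|\zeta_{j+1}\|_F^2\le\|\zeta_j\|_F^2-4\Phi_j$, and $4\sum_j\Phi_j\le\|\zeta_0\|_F^2$.

Put $E=X_0-X^*$ and $F=W^*-X_0^{-1}$. Then
\[
 \zeta_0=P^{-1/2}EP^{-1/2}+P^{1/2}FP^{1/2},\qquad \Phi_0=\tr(X_0^{-1}EW^*E)=\tr(X_0FX^*F).
\]
Using $W^*\succeq M^{-1}I$ and $X^*\succeq mI$, we find
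\begin{align*}
 \|P^{-1/2}EP^{-1/2}\|_F^2&\le\tr(P^{-2}E^2)=(mM)^{-1/2}\tr(X_0^{-1}E^2)\le\sqrt{M/m}\;\Phi_0,\\
 \|P^{1/2}FP^{1/2}\|_F^2&\le\tr(P^2F^2)=(mM)^{1/2}\tr(X_0F^2)\le\sqrt{M/m}\;\Phi_0 .
\end{align*}
So $\|\zeta_0\|_F^2\le4\sqrt{M/m}\,\Phi_0$, and $\sum_j\Phi_j\le T\Phi_0/2$. The claim follows because $\Phi(\cdot,X^*)$ is convex.
\end{proof}

Route B tries $(m,M)=(2^{-i},2^{l-i})$ for $l=0,1,2,\dots$ and $0\le i\le l$. For each pair it runs $\lceil\log_2(3200p/\lambda)\rceil$ consecutive epochs, starting from $I$. It then tests whether the Newton step for $f$ is accepted.

\section{Convergence Analysis}\label{sec:analysis}

We first bound the error of the warm start, and then count the iterations of Algorithm~\ref{alg:main}.

\subsection{Convergence Guarantee for the Warm Start}\label{sec:guarantee}

\begin{theorem}\label{thm:warm}
Assume \eqref{eq:normal}, and let $k\ge1$. Algorithm~\ref{alg:warm} takes $O(kq^2)$ spectral steps, where $q=O(\ell+\log k)$. It returns $X\succ0$ with
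\[
 f(X)-f^*\le\frac{2B(24+\log B)}k,\qquad \|X^{-1}\|_2\le2^q .
\]
In particular, for $0<\epsilon\le1$, error $\epsilon p$ is reached in $\tO(1/(\lambda\epsilon))$ spectral steps.
\end{theorem}
\begin{proof}
We show by induction that every state is regular. Consider a state all of whose predecessors are regular. It satisfies $N^r\preceq4I$. For the initial state this holds because $K\succ0$ and $\tau=1$ force $N\prec I$ in \eqref{eq:N}. For later states it follows from Lemma~\ref{lem:range}.

Let $\varsigma_{ij}\in\{+,-\}$ be the sign of $X^*_{ij}$, chosen arbitrarily at zero entries. At each earlier step the chosen $V$ is positive definite, so $\tr(X^*V)-\log\det(X^*V)\ge p$. This reads
\[
 p+\log\det V\le f^*+\ip{X^*}V-h(X^*)=f^*+\sum_{i,j}|X^*_{ij}|\,G^{\varsigma_{ij}}_{ij}.
\]
By \eqref{eq:trial}, $\eta G^\pm_{ij}\le\log(\tilde E^\pm_{ij}/E^\pm_{ij})$. These logarithms telescope. The weights started at $1/p$ and are now at most $\tr D$. Summing Proposition~\ref{prop:P2} over the earlier steps, and using $\tau-1\le k$, gives
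\[
 \Psi\le\Psi_0+(\tau-1)f^*+1+B\log(p\tr D).
\]
At the initial state $\Omega\le\max_W(p+\log\det W-\tr W)=0$, $h(I)=p$ and $\tr D=3p$. So $\Psi_0\le49p$. By Lemma~\ref{lem:apriori}, $\Psi_0-f^*\le47p+B\le48B$. Moreover,
\[
 B\log(p\tr D)\le2B\log B+B\log(\tr D/B)\le2B\log B+\tr D-B .
\]
Thus $\Psi\le\tau f^*+\Theta+\tr D$. Comparison with Proposition~\ref{prop:P3} yields
\begin{equation}\label{eq:final}
 \tau\gap(X)+11\tr D+\frac1{2q}\tr N^{1+r}\le\Theta,\qquad X=(A+4D)/\tau .
\end{equation}
The three terms on the left are nonnegative. By \eqref{eq:q}, $\tr D\le2^q$ and $\|N\|_2\le2^q$, which completes the induction.

At termination $\tau\ge k$, so \eqref{eq:final} gives the error bound. Also $X^{-1}\preceq W$ and $\|W\|_2\le\|N\|_2\le2^q$. There are at most $k/\eta=O(kq)$ outer steps, and Proposition~\ref{prop:P1} bounds the cost of each. The last claim follows from $B\le2p/\lambda$.
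\end{proof}

\subsection{Global Convergence Rate}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:normal}. Algorithm~\ref{alg:main} accepts a Newton step for $f$ after
\[
 O\big(\min\{B^{1/3}\ell^3,\ \kappa^{1/2}\ell^2,\ p^{1/2}\ell\}\big)
\]
spectral and Lasso steps in total, where $B=\|X^*\|_1\le2p/\lambda$ and $\ell=\log(4p/\lambda)$. Let $X_0$ be the accepted point, and let $X_1,X_2,\dots$ be the subsequent Newton iterates. Then $\delta_0(X_{t+1})\le\delta_0(X_t)^2$ for all $t\ge0$, and
\[
 \|X_t-X^*\|_{X_t}\le2\cdot100^{-2^t},\qquad f(X_t)-f^*\le2\cdot100^{-2^{t+1}} .
\]
\end{theorem}
\begin{proof}
Interleaving costs a factor of three, so it suffices to bound each route.

\emph{Route A.} The output of Algorithm~\ref{alg:warm} has gap at most $\Theta/k=O(B\ell/k)$. By Theorem~\ref{thm:warm} and \eqref{eq:q}, Proposition~\ref{prop:path} applies to it with $J=O(q)$. The path therefore needs at most
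\begin{equation}\label{eq:tradeoff}
 C(\ell+\log k)\big(1+\sqrt{B/k}\,\big)
\end{equation}
Lasso steps. Since $\log B\le\ell$, this is at most $k$ once $k\ge C'B^{1/3}\ell$, for a large absolute constant $C'$. So the doubling stops with $k=O(B^{1/3}\ell)$ and $q=O(\ell)$. In total the route takes $O(B^{1/3}\ell)$ Lasso steps and $O(B^{1/3}\ell^3)$ spectral steps.

\emph{Route B.} As $\tr W^*=p$, the number $1$ lies between the extreme eigenvalues of $X^*$. Hence a pair with $mI\preceq X^*\preceq MI$ is tried for some $l$ with $2^l\le4\kappa$. We have $\Phi(I,X^*)=\tr X^*-p\le2p/\lambda$. For that pair, Proposition~\ref{prop:epoch} reduces $\Phi$ to at most $1/1600$, and the Newton step is accepted by Lemma~\ref{lem:newton}(a). The cost up to then is $O(\sqrt\kappa\,\ell\log(4\kappa))$. Finally $\kappa\le pB$, so $\log(4\kappa)=O(\ell)$.

\emph{Route C.} By Lemma~\ref{lem:apriori}, $\gap(I)=p-f^*\le p\ell$. Proposition~\ref{prop:path} applies with $J=O(\ell)$ and gives $O(\sqrt p\,\ell)$ steps.

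Whichever route finishes first, Lemma~\ref{lem:newton}(b) gives $\delta_0(X_0)\le1/100$. By parts (a) and (b) of that lemma, all later iterates are positive definite and $\delta_0(X_{t+1})\le\delta_0(X_t)^2$. Part (c) gives the two error bounds.
\end{proof}

The algorithm needs neither $B$ nor $\kappa$ as input. If Lasso steps are much more expensive than spectral steps, \eqref{eq:tradeoff} lets one trade the former for the latter. With $k=\lceil2p/\lambda\rceil$, accuracy $\epsilon$ is reached with $O(p\ell^2/\lambda)$ spectral steps and only $O(\ell+\log\log(1/\epsilon))$ Lasso problems.

\begin{thebibliography}{99}\small
\bibitem{alo} Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.
\bibitem{abg} A. d'Aspremont, O. Banerjee and L. El Ghaoui. First-order methods for sparse covariance selection. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
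\bibitem{bhatia97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bhatia07} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{cl} E. A. Carlen and E. H. Lieb. A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity. \emph{Lett. Math. Phys.} 83, 2008.
\bibitem{dn} P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022.
\bibitem{epstein} H. Epstein. Remarks on two theorems of E. Lieb. \emph{Comm. Math. Phys.} 31, 1973.
\bibitem{fl} R. L. Frank and E. H. Lieb. Monotonicity of a relative R\'enyi entropy. \emph{J. Math. Phys.} 54, 2013.
\bibitem{gb} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. arXiv:1410.8479.
\bibitem{gista} D. Guillot, B. Rajaratnam, B. T. Rolfs, A. Maleki and I. Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532.
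\bibitem{quic} C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. arXiv:1306.3212.
\bibitem{jt} A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.
\bibitem{lss} J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.} 24, 2014.
\bibitem{lp} Y. T. Lee and S. Padmanabhan. An $\tO(m/\epsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859.
\bibitem{lav} J. Li, M. S. Andersen and L. Vandenberghe. Inexact proximal Newton methods for self-concordant functions. \emph{Math. Methods Oper. Res.} 85, 2017.
\bibitem{lm} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
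\bibitem{lu} Z. Lu. Smooth optimization approach for sparse covariance selection. \emph{SIAM J. Optim.} 19, 2009.
\bibitem{nemirovski} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem{nn} Yu. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{permenter} F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{sherman} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\bibitem{sz} Z. Song and R. Zhang. A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757.
\bibitem{tkc14} Q. Tran-Dinh, A. Kyrillidis and V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. \emph{SIAM J. Optim.} 24, 2014.
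\bibitem{tkc15} Q. Tran-Dinh, A. Kyrillidis and V. Cevher. Composite self-concordant minimization. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{tlt} Q. Tran-Dinh, L. Liang and K.-C. Toh. A new homotopy proximal variable-metric framework for composite convex minimization. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{vladu} A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. \emph{STOC}, 2025.
\end{thebibliography}

\end{document}
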